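# Uniqueness without Boundary Conditions for Noise-Dominated Linear SPDEs with Lévy Jumps and Space-Independent Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the initial field alone determines the solution of a linear stochastic partial differential equation (SPDE) with Brownian and Lévy noise on a bounded domain, with no boundary condition imposed. Solutions are smooth in space and square integrable, and the coefficients do not depend on the space variable. First, for systems of any order with bounded predictable coefficients, uniqueness holds if the principal part of the noise strictly dominates that of the drift at every nonzero *complex* frequency. A solution then exists for a short time exactly when the initial field is entire with an explicit growth rate. Second, for scalar constant-coefficient equations of order at least two, uniqueness fails once the reverse strict inequality holds at one frequency. Third, for real scalar constant-coefficient equations with second-order drift and first-order noise, we find a necessary and sufficient condition. For $dU=aU_{xx}\,dt+\sigma U_x\,dW$ with $\sigma\neq0$ it reads $-\sigma^2\le 2a<\sigma^2$, and it becomes $2a<\sigma^2$ among solutions with all moments. Fourth, uniqueness always fails for a real scalar constant-coefficient backward equation that contains a derivative.

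## 1 Introduction

We study the forward system

$$
\begin{aligned}
U(t,x)=G(x)&+\int_0^t\mathcal L(s,\partial)U(s,x)\,ds+\sum_{j=1}^d\int_0^t\mathcal J_j(s,\partial)U(s^-,x)\,dW_j(s)\\
&+\int_0^t\!\int_{\mathcal Z}\mathcal I(s,z,\partial)U(s^-,x)\,\tilde N(ds,dz),\qquad (t,x)\in[0,T]\times D .
\end{aligned}\tag{1.1}
$$

This is the linear, space-independent case of the forward half of the unified system of Dai [4]. His formulation has two unusual features. Differential operators of any order act in the noise terms, and $D$ may be a box or a ball with nothing prescribed on $\partial D$. Theorem 2.1 of [4] nevertheless asserts unique solvability in a space of smooth square-integrable fields.

Such an assertion cannot cover all constant-coefficient operators. Tychonoff's solution [12] of the heat equation vanishes at $t=0$ and is smooth on the closure of every bounded $D$. So we ask:

*For which operators does $G$ alone determine $U$?*

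Noise changes the answer. Suppose that $dU=U_x\,dW$ and $G=0$. Fix $x$ and put $f_k(t)=E|\partial_x^kU(t,x)|^2$. Itô's isometry gives $f_k'=f_{k+1}\ge0$. Hence $f_0$ is absolutely monotone and all its derivatives vanish at $0$. By Bernstein's theorem [2], $f_0\equiv0$. Our four aims concern the reach of this observation. No result of [4] is used.

Our first aim is a uniqueness theorem for systems of any order with bounded predictable, space-independent coefficients (Theorem 2.1). The hypothesis is strict positivity of the principal mean-square symbol on $\mathbb C^p\setminus\{0\}$. It violates stochastic parabolicity, so few initial fields admit a solution, and the theorem identifies them exactly.

Earlier work treats neighbouring questions. Widder [13] obtained uniqueness from positivity for the heat equation on the whole line; on a bounded interval his conclusion is false. Lototsky and Zhong [8] studied constant-coefficient stochastic systems in Sobolev spaces on the whole space. Zhang [14] and Liu and Zhang [7] carried classical unique continuation theorems over to SPDEs. The closest result we know is that of Lü and Liao [9], who showed that nondegenerate Itô noise restores unique continuation across characteristic surfaces for the wave equation. Here the surface is $\{t=0\}$, the order is arbitrary, jumps are allowed, and the noise must exceed a threshold. Our proof combines Bernstein's argument with a weighted form of Gårding's inequality [5] and an iteration of Ovsyannikov type [11].

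Our second aim is to show that the threshold is sharp for scalar equations with constant coefficients (Theorem 2.2). The counterexamples adapt the classical contour-integral construction of null solutions; see Hörmander [6, Section 8.6].

Our third aim is a complete answer, including all borderline and degenerate cases, for real scalar constant-coefficient equations with second-order drift and first-order noise (Theorem 2.3). For nondegenerate Brownian noise and no lower-order terms, we also show how the threshold moves with the number of moments (Theorem 2.4). Moment-dependent thresholds for well-posedness on the torus were found by Brzeźniak and Veraar [3]. Their threshold does not depend on the moment when the noise is a real gradient, whereas ours does.

Our fourth aim is to show that real scalar backward equations with constant coefficients have no such property (Theorem 3.1).

Sections 2 and 3 contain the statements and examples. The longer proofs are collected in Sections 4–6.

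## 2 The Forward System without Boundary Conditions

Let $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ satisfy the usual conditions. It carries a $d$-dimensional $\{\mathcal F_t\}$-Brownian motion $W$ and a compensated $\{\mathcal F_t\}$-Poisson random measure $\tilde N$ with $\sigma$-finite intensity $dt\,\nu(dz)$. The set $D\subset\mathbb R^p$ is open and connected.

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\zeta\cdot x=\sum\zeta_ix_i$, $A:\nabla^2=\sum A_{ij}\partial_i\partial_j$, and $|\nabla^ku|^2=\sum_{i_1,\dots,i_k}|\partial_{i_1}\cdots\partial_{i_k}u|^2$.

**Definition 2.1.** A *solution* is an adapted $\mathbb C^r$-valued field $U$ with the following property. For every $k$ and every ball $B$ with $\bar B\subset D$, the process $U$ is càdlàg in $H^k(B)$, satisfies (1.1) in $H^k(B)$, and
$$E\|G\|^2_{H^k(B)}+E\int_0^T\|U(t)\|^2_{H^k(B)}\,dt<\infty .$$
It is an *$L^q$-solution*, $q\ge2$, if this holds with the exponent $q$ in place of $2$. It is a *null solution* if $G=0$.

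By linearity, uniqueness means that every null solution vanishes. The equation and the Burkholder and Sobolev inequalities give $E\sup_t\|U(t)\|^q_{C^k(\bar B)}<\infty$ for every $L^q$-solution. Each derivative $\partial^\gamma U$ is mean-square continuous in $(t,x)$ and is again a solution.

### 2.1 Systems of Arbitrary Order

Let $m\ge1$ and
$$\mathcal L=\sum_{|\gamma|\le2m}L_\gamma(t)\zeta^\gamma,\qquad \mathcal J_j=\sum_{|\gamma|\le m}J_{j\gamma}(t)\zeta^\gamma,\qquad \mathcal I=\sum_{|\gamma|\le m}I_\gamma(t,z)\zeta^\gamma .$$
The coefficients are predictable complex $r\times r$ matrices, independent of $x$, and for some constant $K$,
$$|L_\gamma|\le K,\qquad |J_{j\gamma}|\le K,\qquad \int|I_\gamma|^2\,d\nu\le K. \tag{2.1}$$
The *mean-square symbol* is the Hermitian matrix
$$\Lambda(t,\zeta)=\mathcal L+\mathcal L^*+\sum_j\mathcal J_j^*\mathcal J_j+\int\mathcal I^*\mathcal I\,d\nu,\qquad\zeta\in\mathbb C^p .$$
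Let $\Lambda^0$ be the same expression formed from the homogeneous parts $\mathcal L^0,\mathcal J_j^0,\mathcal I^0$ of degrees $2m,m,m$. We say that *the noise dominates* if there is a constant $\kappa>0$ such that
$$\Lambda^0(t,\omega,\zeta)\ge\kappa|\zeta|^{2m}\,\mathrm{Id}\qquad\text{for all }t,\ \omega\text{ and }\zeta\in\mathbb C^p. \tag{2.2}$$

Let $\mathcal E_m$ be the class of restrictions to $D$ of entire maps $F:\mathbb C^p\to L^2(\Omega;\mathbb C^r)$ that satisfy, for some $C$,
$$\|F(w)\|_2\le C\exp\big(C|w|^{2m/(2m-1)}\big).$$

**Theorem 2.1.** *Assume (2.1) and (2.2).*

1. *Every solution satisfies $U(t,\cdot)\in\mathcal E_m$ for $0\le t<T$.*
2. *Two solutions whose initial fields agree on some nonempty open subset of $D$ agree on $[0,T]\times D$.*
3. *An $\mathcal F_0$-measurable $G$ admits a solution on $[0,T_0]\times D$ for some $T_0\in(0,T]$ if and only if $G\in\mathcal E_m$.*

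Now let $r=1$ and let the coefficients be *constant*, meaning independent of $(t,\omega,x)$. Put $\Gamma^0=\sum_j|\mathcal J^0_j|^2+\int|\mathcal I^0|^2d\nu$. Replacing $\zeta$ by $e^{i\theta}\zeta$ shows that (2.2) is equivalent to
$$2|\mathcal L^0(\zeta)|<\Gamma^0(\zeta)\qquad\text{for all }\zeta\in\mathbb C^p\setminus\{0\}.$$
The converse below also covers drifts of odd order.

**Theorem 2.2.** *Let $r=1$, let the coefficients be constant, and let $D$ be bounded. Suppose that $\deg\mathcal L\le n$ and that $\mathcal J_j,\mathcal I$ have degree at most $n/2$, where $n\ge2$. Form $\mathcal L^0$ and $\Gamma^0$ from the parts of degrees $n$ and $n/2$, so that $\Gamma^0=0$ for odd $n$. If*
$$2|\mathcal L^0(\zeta_0)|>\Gamma^0(\zeta_0)\qquad\text{for some }\zeta_0\in\mathbb C^p,$$
*then there is a null solution with $U(t,\cdot)\neq0$ for every $t\in(0,T]$. It satisfies $E\sup_t\|U(t)\|^2_{C^k(\bar D)}\le C^{k+1}(k!)^2$ for all $k$.*

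The last bound places this null solution in the weighted space of [4].

### 2.2 Real Equations of Second Order

Let $r=1$ and
$$\mathcal L=\zeta\cdot A\zeta+b\cdot\zeta+c_0,\qquad\mathcal J_j=\sigma_j\cdot\zeta+c_j,\qquad\mathcal I=\eta(z)\cdot\zeta+c(z). \tag{2.3}$$
The coefficients are real and constant, $A$ is symmetric, and $\eta,c\in L^2(\nu)$. Put $\Sigma=\sum_j\sigma_j\sigma_j^{\top}+\int\eta\eta^{\top}d\nu$. Matrix inequalities refer to quadratic forms.

**Theorem 2.3.** *Let $D$ be bounded. Under (2.3), every null solution vanishes if and only if*
$$b\in\operatorname{range}\Sigma\qquad\text{and}\qquad-\Sigma\le2A\le(1-\varepsilon)\Sigma\quad\text{for some }\varepsilon>0. \tag{2.4}$$

**Theorem 2.4.** *Let $D$ be bounded and $q\ge2$. Consider $dU=A:\nabla^2U\,dt+\sum_j\sigma_j\cdot\nabla U\,dW_j$ with real constant coefficients and $\Sigma>0$.*

1. *If $(1-q)\Sigma<2A<\Sigma$, then every null $L^q$-solution vanishes.*
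2. *If $2A+(q-1)\Sigma$ has a negative eigenvalue, then there is a nonzero null $L^q$-solution.*
3. *If $\Sigma-2A$ is not positive definite, then some nonzero null solution is an $L^q$-solution for all $q$.*

*In particular, uniqueness holds among solutions with all moments if and only if $2A<\Sigma$.*

Outside the setting of Theorem 2.3, we do not settle the borderline case $\min_{|\zeta|=1}\Lambda^0=0$. Nor do we settle the lower endpoint in Theorem 2.4 for $q>2$.

### 2.3 Illustrative Examples

**Heat and Schrödinger equations.** Let $\tilde N$ be a compensated Poisson process of rate $\lambda$, and let $\sigma^2+\lambda>0$. On a bounded interval, the real equation
$$dU=aU_{xx}\,dt+\sigma U_x\,dW+U_x\,d\tilde N$$
has no nonzero null solution exactly when $-(\sigma^2+\lambda)\le2a<\sigma^2+\lambda$. Positivity of $\Lambda^0$ at the Fourier frequencies $\zeta=i\xi$ gives only the upper bound, so complex frequencies are needed.

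For $dU=i\Delta U\,dt+\sigma\nabla U\cdot dW$ with real $\sigma$ on a bounded domain, uniqueness holds if $\sigma^2>2$ and fails if $\sigma^2<2$.

**A moment condition is needed.** On $D=(-1,1)$, the field
$$t^{-1/2}\exp\big((x+W(t)+2i)^2/(2t)\big)$$
solves $dU=U_x\,dW$ by Itô's formula. Almost surely it tends to $0$ with all its derivatives as $t\downarrow0$. It is not square integrable.

**Independence of $x$ is needed.** On $D=(-1,1)$, consider
$$dU=i\varepsilon xU_{xx}\,dt+U_x\,dW,\qquad 0<\varepsilon<\tfrac12 .$$
At each frozen $x$, condition (2.2) holds with $\kappa=1-2\varepsilon$.

We use a phase of Tsirelson type. Let $Z$ be uniform on the unit circle and independent of $W$, and put $Z_t=Z\exp(-i\int_t^T(\varepsilon s)^{-1}dW(s))$. Each $Z_t$ is independent of $W$. So $W$ is a Brownian motion for the augmentation of the filtration $\sigma(Z_t,\,W(s):s\le t)$, $t>0$. Itô's formula shows that
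$$U(t,x)=Z_t\exp\Big(\frac{ix}{\varepsilon t}-\frac1{2\varepsilon^2t}\Big)$$
is a nonzero null solution in this filtration. All its space derivatives are bounded.

## 3 The Backward Equation

The linear backward counterpart of (1.1) is
$$dV=-\Big(\mathcal LV+\sum_j\mathcal J_j\bar V_j+\int\mathcal I\tilde V\,d\nu\Big)dt+\sum_j\bar V_j\,dW_j+\int\tilde V\,\tilde N(dt,dz). \tag{3.1}$$

**Theorem 3.1.** *Let $r=1$, let the coefficients be real and constant, and let $D$ be bounded. If one of $\mathcal L,\mathcal J_j,\mathcal I$ has positive order, then (3.1) has a nonzero adapted solution with $V(T)=0$ whose space derivatives are all square integrable.*

*Proof.* Choose $\theta\in\mathbb R^d$ and a real $h\in L^2(\nu)$ such that the polynomial $\mathcal P=\mathcal L+\sum\theta_j\mathcal J_j+\int h\mathcal I\,d\nu$ is not constant. The deterministic equation $u_t=\mathcal P(\partial)u$ has a nonzero null solution. This follows from Theorem 2.2 if $\deg\mathcal P\ge2$, and from Theorem 2.3 if $\deg\mathcal P=1$; without noise, the solutions constructed there are deterministic.

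Let $dM=M(t^-)(\theta\cdot dW+\int h\,\tilde N(dt,dz))$ with $M(0)=1$. Then
$$V=M(t)u(T-t,x),\qquad \bar V_j=\theta_jV(t^-),\qquad\tilde V=hV(t^-)$$
solves (3.1), and $EV=u(T-t,x)\not\equiv0$. ∎

## 4 Proof of Theorem 2.1

### 4.1 The Lemmas

On the unit ball $B$, put $\delta(x)=1-|x|^2$ and $\Phi=1/\delta$. Let $\langle\cdot,\cdot\rangle_\Phi$ and $\|\cdot\|_\Phi$ be the inner product and norm of $L^2(B,e^{-2\Phi}dx)$. The first lemma needs no boundary condition because the weight is flat at $\partial B$.

**Lemma 4.1.** *Assume (2.1) and (2.2). There is a constant $C$, independent of $(t,\omega)$, such that every $u\in C^\infty(\bar B;\mathbb C^r)$ satisfies*
$$\mathfrak a(u):=2\operatorname{Re}\langle\mathcal Lu,u\rangle_\Phi+\sum_j\|\mathcal J_ju\|_\Phi^2+\int\|\mathcal Iu\|^2_\Phi\,d\nu\ \ge\ \frac\kappa2\|\nabla^mu\|_\Phi^2-C\|u\|_\Phi^2 .$$

*Proof.* Put $v=e^{-\Phi}u$, extended by zero. Then $v\in C_c^\infty(\mathbb R^p)$, and its derivatives vanish to infinite order at $\partial B$. Define
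$$[v]^2=\sum_{j=0}^m\int_B\delta^{-4(m-j)}|\nabla^jv|^2dx .$$

*Step 1: remainders.* Call
$$\operatorname{Re}\sum_{|\gamma|,|\mu|\le m}\int_Be_{\gamma\mu}(x)\,\partial^\gamma v\cdot\overline{\partial^\mu v}\,dx$$
a *remainder* if $e_{\gamma\mu}=0$ for $|\gamma|=|\mu|=m$, and otherwise
$$|e_{\gamma\mu}|\le C\delta^{1/2}\,\delta^{-2(2m-|\gamma|-|\mu|)} .$$
The region $\{\delta<\delta_0\}$ contributes at most $C\delta_0^{1/2}[v]^2$. Its complement contributes at most $C(\delta_0)\|v\|_{H^m}\|v\|_{H^{m-1}}$. By interpolation, every remainder $\mathcal R$ satisfies
$$|\mathcal R|\le\varepsilon[v]^2+C_\varepsilon\|u\|_\Phi^2\qquad\text{for each }\varepsilon>0. \tag{4.1}$$
Below, $\mathcal R$ denotes a remainder that may change from line to line.

*Step 2: conjugation.* We have $e^{-\Phi}\partial^\gamma u=(\partial+\nabla\Phi)^\gamma v$. In the drift term, split each $\gamma$ as $\gamma_1+\gamma_2$ with $|\gamma_i|\le m$. Integration by parts moves $(\partial+\nabla\Phi)^{\gamma_2}$ to the second factor, where it becomes $(-\partial+\nabla\Phi)^{\gamma_2}$.

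Now expand all products. Since $|\nabla^j\Phi|\le C\delta^{-1-j}$, every term containing a derivative of $\nabla\Phi$ is a remainder. So is every term coming from the lower-order parts of the operators. Hence
$$\mathfrak a(u)=\operatorname{Re}\sum_{|\gamma|,|\mu|\le m}\int c_{\gamma\mu}(\nabla\Phi(x))\,\partial^\gamma v\cdot\overline{\partial^\mu v}\,dx+\mathcal R, \tag{4.2}$$
where $c_{\gamma\mu}$ is a homogeneous matrix polynomial of degree $2m-|\gamma|-|\mu|$. For a constant $\alpha\in\mathbb R^p$ and $g\in C_c^\infty$, Plancherel's theorem gives
$$\operatorname{Re}\sum\int c_{\gamma\mu}(\alpha)\,\partial^\gamma g\cdot\overline{\partial^\mu g}\,dx=\int\hat g^*\Lambda^0(\alpha+i\xi)\,\hat g\,d\xi. \tag{4.3}$$

*Step 3: freezing.* Take a real $\psi\in C_c^\infty(B)$ with $\int\psi^2=1$. For $x\in B$, put
$$\ell(x)=\tfrac18\delta(x)^{3/2},\qquad\chi_y(x)=\ell(x)^{-p/2}\,\psi\big((x-y)/\ell(x)\big).$$
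Then $\int\chi_y(x)^2dy=1$. If $|x-y|\le\ell(x)$, then $|\delta(y)-\delta(x)|\le\frac38\delta(x)$. So only $y\in B$ matter, and $\chi_y\in C^\infty_c(B)$. For such $x,y$, using $|\nabla^j\ell|\le C\ell^{1-j}$, we have
$$|\nabla_x^j\chi_y(x)|\le C\ell(x)^{-p/2}\big(\delta^{1/2}\delta^{-2}\big)^j,\qquad|\nabla\Phi(y)-\nabla\Phi(x)|\le C\delta^{1/2}\delta^{-2},$$
where $\delta=\delta(x)$.

Apply (4.3) with $\alpha=\nabla\Phi(y)$ and $g=\chi_yv$, and integrate over $y$. By the first bound, the terms in which a derivative falls on $\chi_y$ form a remainder. By the second, replacing $\nabla\Phi(y)$ by $\nabla\Phi(x)$ in the other terms costs a remainder. Comparison with (4.2) gives
$$\mathfrak a(u)=\iint\widehat{\chi_yv}^{\,*}\Lambda^0(\nabla\Phi(y)+i\xi)\,\widehat{\chi_yv}\,d\xi\,dy+\mathcal R\ \ge\ \kappa S+\mathcal R,$$
where
$$S=\iint\big(|\nabla\Phi(y)|^2+|\xi|^2\big)^m|\widehat{\chi_yv}|^2\,d\xi\,dy .$$

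*Step 4: conclusion.* Steps 2 and 3 also apply to the form $\|\nabla^mu\|_\Phi^2$, whose symbol is $|\zeta|^{2m}$. They give $\|\nabla^mu\|^2_\Phi=S+\mathcal R$. Expanding the power in $S$ and using Step 3 once more,
$$S=\sum_{j=0}^m\binom mj\int|\nabla\Phi|^{2(m-j)}|\nabla^jv|^2dx+\mathcal R\ \ge\ [v]^2+\mathcal R .$$
Here we used $|\nabla\Phi|\ge\delta^{-2}$ for $|x|\ge\frac12$; on $|x|<\frac12$ the terms with $j<m$ are remainders.

By (4.1), $[v]^2\le2\|\nabla^mu\|^2_\Phi+C\|u\|_\Phi^2$. Since $\mathfrak a(u)\ge\kappa\|\nabla^mu\|_\Phi^2+\mathcal R$, another use of (4.1) proves the lemma. ∎

For a field $V$, put $H_k(V;t,x)=\max_{|\gamma|\le km}\|\partial^\gamma V(t,x)\|_2$.

**Lemma 4.2.** *Assume (2.1) and (2.2). Let $U$ be a solution, let $T'<T$, and let $D_0\subset D$ be compact. There are constants $M,R$ such that, for all $t\le T'$ and $x\in D_0$,*
$$H_k(U;t,x)\le MR^k\sqrt{k!}\qquad\text{for all }k\ge0. \tag{4.4}$$

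*Proof.* Surround each point of $D_0$ by a ball of one fixed small radius, and rescale that ball to $B$. Conditions (2.1) and (2.2) persist, with constants independent of the centre.

Let $C$ be the constant in Lemma 4.1 and put $f_j(t)=e^{Ct}E\|\nabla^jU(t)\|^2_\Phi$. Every derivative of $U$ is a solution. Itô's formula and Lemma 4.1, applied to each derivative of order $j$, therefore give
$$f_j'\ge\tfrac\kappa2f_{j+m}\ge0\qquad\text{a.e.}$$
Integrating $k$ times, starting from $t$, we obtain
$$f_j(T)\ge\frac{(\kappa(T-t)/2)^k}{k!}\,f_{j+km}(t).$$
Use this for $0\le j<m$. At the centre of the ball, Sobolev's inequality gives $H_k^2\le C\sum_{j\le km+p}f_j(t)$. Since $(k+p)!\le2^{k+p}k!\,p!$, the bound (4.4) follows. ∎

Let $\mathcal TV$ denote the sum of the three integrals in (1.1), with $V$ in place of $U$.

**Lemma 4.3.** *Assume (2.1) only, and fix $x\in D$. For each $R$ there is $t_0>0$, independent of $x$ and $M$, with the following property. If an adapted field $V$ satisfies (4.4) at $x$ for $t\le t_1$, where $t_1\le t_0$, then*
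$$H_k(\mathcal T^nV;t,x)\le2^{-n}M(2R)^k\sqrt{k!}\qquad(t\le t_1).$$
*Consequently, a null solution that satisfies (4.4) at $x$ for $t\le T'$ vanishes at $x$ for $t\le T'$.*

*Proof.* Minkowski's inequality and Itô's isometry give
$$H_k(\mathcal TV;t,x)\le K_1\int_0^tH_{k+2}(V;s,x)\,ds+K_1\Big(\int_0^tH_{k+1}(V;s,x)^2ds\Big)^{1/2},$$
with $K_1$ independent of $k$. The functions $h_{k,l}(t)=R^{k+l}\,t^{l/2}\sqrt{(k+l)!/l!}$ satisfy
$$\int_0^th_{k+2,l}\,ds\le2h_{k,l+2}(t),\qquad\Big(\int_0^th_{k+1,l}^2\,ds\Big)^{1/2}=h_{k,l+1}(t).$$
By induction, $H_k(\mathcal T^nV;t,x)\le M\sum_lc_{n,l}\,h_{k,l}(t)$, where the $c_{n,l}$ are defined by
$$\sum_lc_{n,l}\,\theta^l=\big(K_1(\theta+2\theta^2)\big)^n .$$
Moreover, $h_{k,l}(t)\le(2R)^k\sqrt{k!}\,\theta^l$ with $\theta=R\sqrt{2t_0}$. Choose $t_0$ so that $K_1(\theta+2\theta^2)\le\frac12$.

A null solution satisfies $U=\mathcal T^nU$. Hence all its derivatives at $x$ vanish for $t\le t_0\wedge T'$. The argument involves only derivatives at $x$, so it can be restarted at $t_0,2t_0,\dots$ ∎

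### 4.2 Proof of Theorem 2.1

*Part 1.* Put $\varrho=2m/(2m-1)$. By Lemma 4.2, for $t<T$,
$$\|\partial^\gamma U(t,x)\|_2\le C^{n+1}(n!)^{1/(2m)},\qquad n=|\gamma|,$$
locally uniformly in $x$. Thus $U(t,\cdot)$ is real analytic with values in $L^2(\Omega)$. Its Taylor series at a point $x_0$ is dominated on $\mathbb C^p$ by
$$\sum_nC^{n+1}|w-x_0|^n(n!)^{-1/\varrho}\le C'\exp(C'|w|^\varrho).$$
Since $D$ is connected, the sum of the series equals $U(t,\cdot)$ on $D$.

*Part 2.* The difference of the initial fields is analytic by Part 1, so it vanishes on $D$. Lemmas 4.2 and 4.3 show that the solutions agree for $t<T$. Mean-square continuity covers $t=T$.

*Part 3.* Necessity is Part 1 at $t=0$. Conversely, let $G\in\mathcal E_m$. Cauchy's estimate on a polydisc of radius $n^{1/\varrho}$ gives
$$\|\partial^\gamma G(x)\|_2\le Ce^{C|x|^\varrho}\,C^n\,n^{n/(2m)},\qquad n=|\gamma|,$$
with $C$ independent of $x$. So $G$ satisfies (4.4) with $R$ independent of $x$ and $M$ locally bounded.

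Put $T_0=t_0\wedge T$. By Lemma 4.3, the series $U=\sum_n\mathcal T^nG$ converges in $L^2(\Omega\times[0,T_0];H^k(B))$ for every $k$ and every ball $B$. Its sum satisfies $U=G+\mathcal TU$, and the right-hand side is the required càdlàg version. ∎

## 5 Proof of Theorem 2.2

For $\zeta\in\mathbb C^p$, let $X(t,\zeta)$ solve
$$dX=X(t^-)\Big(\mathcal L(\zeta)\,dt+\sum_j\mathcal J_j(\zeta)\,dW_j+\int\mathcal I(z,\zeta)\,\tilde N(dt,dz)\Big),\qquad X(0)=1 .$$
Then $e^{\zeta\cdot x}X(t,\zeta)$ solves (1.1), and
$$EX(t,\zeta)=e^{t\mathcal L(\zeta)},\qquad E|X(t,\zeta)|^2=e^{t\Lambda(\zeta)} .$$
By Gronwall's lemma, $X$ is continuous in $\zeta$ for the norm $\|\sup_t|\cdot|\|_2$. On a set where $\Lambda$ is bounded above, the equation and Doob's inequality show that this norm of $X$ grows at most polynomially. We may therefore superpose these solutions by Bochner integrals against rapidly decreasing weights.

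*Construction.* Multiply $\zeta_0$ by a unimodular number so that $a=\mathcal L^0(\zeta_0)>0$. Choose $\theta\in(0,\pi/n)$ with $2a\cos n\theta+\Gamma^0(\zeta_0)<0$. Then $\theta<\pi/2$. Let $\mathcal C$ be the oriented boundary of the sector $\mathcal S=\{|\arg s|\le\theta\}$. For some $c>0$,
$$2\operatorname{Re}\mathcal L(s\zeta_0)\le\Lambda(s\zeta_0)\le C-c|s|^n\qquad(s\in\mathcal C).$$

Choose $M$ with $M\cos\theta\ge1+\sup_D|\zeta_0\cdot x|$. Then $|e^{s(\zeta_0\cdot x-M)}|\le e^{-|s|}$ for $s\in\mathcal S$ and $x\in\bar D$. Hence
$$U(t,x)=\int_{\mathcal C}e^{s(\zeta_0\cdot x-M)}X(t,s\zeta_0)\,ds \tag{5.1}$$
is a solution with the stated derivative bounds. By Cauchy's theorem, $U(0,\cdot)=0$.

*Nontriviality.* Fix $t>0$ and put $g(s)=e^{t\mathcal L(s\zeta_0)}$. The function $h(w)=\int_{\mathcal C}e^{sw}g(s)\,ds$ is entire, and $EU(t,x)=h(\zeta_0\cdot x-M)$.

Suppose that $U(t,\cdot)=0$. Then $h$ vanishes on a segment, so $h\equiv0$. For $\operatorname{Re}w<0$, it follows that
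$$k(w):=\int_{\mathcal C}\frac{g(s)}{s-w}\,ds=\int_0^\infty e^{\tau w}h(-\tau)\,d\tau=0 .$$
Thus $k=0$ on $\mathbb C\setminus\mathcal S$. The jump relation for Cauchy integrals then gives $k=\pm2\pi ig$ inside $\mathcal S$. But $k$ is bounded on $[1,\infty)$, while $|g|\to\infty$ there because $a>0$. This is a contradiction. ∎

## 6 Proofs of Theorem 2.3 and Theorem 2.4

We use three classical facts about smooth solutions of $F_t=\mathcal AF$, where $\mathcal A=Q:\nabla^2$ and $Q$ is a constant positive definite matrix.

- **Harnack's inequality** [10]. If $F\ge0$ on $[-1,\tau]\times B_R$, then $F\le CF(\tau,0)$ on $[0,\tau']\times B_{R'}$ for $0<\tau'<\tau$ and $R'<R$. The constant does not depend on $F$.
- **Widder's theorem** [13, 1]. If $F\ge0$ on $[0,\tau]\times\mathbb R^n$ and $F(0,\cdot)=0$, then $F=0$.
- **The interior gradient estimate.** The quantity $h^{q/2}|\nabla F(0,0)|^q$ is at most a constant, independent of $h$, times the mean of $|F|^q$ over $[-h,0]\times B_{\sqrt h}$.

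### 6.1 Proof of Theorem 2.3

**Part A (Necessity).** If $\Sigma+2A$ or $\Sigma-2A$ has a negative direction $\zeta_0\in\mathbb R^p$, then Theorem 2.2 applies with $n=2$. So assume $-\Sigma\le2A\le\Sigma$, which implies $\ker\Sigma\subset\ker A$. If (2.4) fails, there is $\beta\in\mathbb R^p$ such that either

- (i) $2\beta\cdot A\beta=\beta\cdot\Sigma\beta>0$, or
- (ii) $\Sigma\beta=A\beta=0$ and $b\cdot\beta>0$.

In both cases, $\Lambda(is\beta)$ does not depend on $s\in\mathbb R$.

Let $y_+=\sup_D\beta\cdot x$. Take a smooth function $g(y)=\int e^{isy}\hat g(s)\,ds$ that is positive on $(y_+,y_++1)$ and zero elsewhere. Then
$$U(t,x)=\int_{\mathbb R}e^{is\beta\cdot x}\,\hat g(s)\,X(t,is\beta)\,ds \tag{6.1}$$
is a null solution. Its mean is $u(t,\beta\cdot x)$, where $u$ is the bounded solution of
$$u_t=(\beta\cdot A\beta)u_{yy}+(b\cdot\beta)u_y+c_0u,\qquad u(0)=g .$$
In case (i), $u>0$ for $t>0$. In case (ii), $u=e^{c_0t}g(y+t\,b\cdot\beta)$, which is positive just below $y_+$ for small $t>0$. So $U\ne0$.

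**Part B (Sufficiency).** Under (2.4), the operators differentiate only along $\operatorname{range}\Sigma$. If $\Sigma=0$, then (1.1) is a linear stochastic differential equation at each $x$, and uniqueness is standard. Otherwise, restrict to small balls in the affine subspaces parallel to $\operatorname{range}\Sigma$. We may thus assume that $D$ is a ball centred at $0$ and that
$$\Sigma-2A>0,\qquad\Sigma+2A\ge0 .$$
Let $U$ be a null solution.

*Step 1: analyticity.* Let $\chi(t,x)\ge0$ be a smooth cutoff, compactly supported in $x$. Itô's formula and integration by parts give, for some $c>0$,
$$\frac d{dt}E\int\chi^2|U|^2\ge c\,E\int\chi^2|\nabla U|^2-C\,E\int\big(\chi^2+|\nabla\chi|^2+\chi|\chi_t|\big)|U|^2 .$$
If $\chi(T,\cdot)=0$, the time integral of the left side is zero.

Fix $T'<T$ and a smaller ball $B'$. Apply the resulting estimate to successive derivatives of $U$ on $k$ nested cylinders $[0,T_i]\times B_i$, with gaps of order $1/k$. This gives
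$$E\int_0^{T'}\!\int_{B'}|\nabla^kU|^2\,dx\,dt\le C^{k+1}k^{2k} .$$
The equation and Sobolev's inequality now yield $M,\rho>0$ such that
$$\|\partial^\gamma U(t,x)\|_2\le M\rho^{-|\gamma|}\gamma! \tag{6.2}$$
for $t\le T'$ and $x$ in a given compact subset of $D$.

*Step 2: removal of lower-order terms.* We have $\Lambda=\Lambda^0+2\tilde b\cdot\operatorname{Re}\zeta+\tilde c$ with real constants $\tilde b,\tilde c$. Put
$$Y(t,x)=e^{-\tilde ct/2}\,U(t,x-\tilde bt).$$
It is defined near $x=0$ for $t\le T_0$, where $T_0=T\wedge\big(\operatorname{radius}(D)/(2|\tilde b|)\big)$. It is a null solution of an equation whose mean-square symbol is exactly $\Lambda^0$.

It suffices to prove that $Y=0$ near $x=0$ for $t<T_0$. Analyticity then gives $U=0$ on $[0,T_0]\times D$, and the argument can be repeated from $T_0$. Fix $0<\tau_*<\tau_1<T_0$, and take $M,\rho$ such that $Y$ satisfies (6.2) at $x=0$ for $t\le\tau_1$.

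*Step 3: a heat equation in complex space.* By Itô's formula, the kernel $C_\gamma(t,x,x')=E\big[\partial^\gamma Y(t,x)\overline{\partial^\gamma Y(t,x')}\big]$ satisfies
$$C_\gamma(t)=\int_0^t\big(A:\nabla_x^2+A:\nabla^2_{x'}+\Sigma:\nabla_x\nabla_{x'}\big)C_\gamma(s)\,ds .$$

Let $O\subset\mathbb C^p$ be a convex open neighbourhood of $0$, and let $\tau\le\tau_1$. Call $(O,\tau)$ *admissible* if $Y$ extends from a neighbourhood of $x=0$ to a continuous map $[0,\tau]\times O\to L^2(\Omega)$ that is holomorphic in space. In that case the kernel identity extends to $O\times O$ by analytic continuation.

On the diagonal, $F_\gamma(t,w)=\|\partial^\gamma Y(t,w)\|_2^2$ therefore satisfies, with $w=x+iy$,
$$\partial_tF_\gamma=\tfrac14\big[(\Sigma+2A):\nabla_x^2+(\Sigma-2A):\nabla_y^2\big]F_\gamma. \tag{6.3}$$
This remains true after extension by zero to $t<0$. The operator in (6.3) differentiates only along the real subspace
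$$\Pi=\operatorname{range}(\Sigma+2A)+i\mathbb R^p,$$
and it is elliptic there.

*Step 4: continuation along $\Pi$.* Let $\Pi_R$ be the open ball of radius $R$ in $\Pi$. Let $\Delta$ be the open polydisc of radius $\rho$ about $0$. The pair $(\Delta,\tau_1)$ is admissible, and $\Delta\supset\Pi_\rho$.

Suppose that $(O,\tau)$ is admissible and $O\supset\Pi_R$ with $R\ge\rho$. Put $R'=R-\rho/2$ and take $\tau'<\tau$. Apply Harnack's inequality to each $F_\gamma$ on $\Pi_R$. Its constant does not depend on $\gamma$, so
$$\|\partial^\gamma Y(t,w)\|_2\le C\|\partial^\gamma Y(\tau,0)\|_2\le CM\rho^{-|\gamma|}\gamma!\qquad(t\le\tau',\ w\in\Pi_{R'}).$$
Hence the Taylor series at each $w\in\Pi_{R'}$ converges locally uniformly on $w+\Delta$, uniformly in $t\le\tau'$.

If two of these polydiscs meet, their convex intersection contains the midpoint of their centres. Both series equal $Y$ near that midpoint, so they agree on the intersection. Thus $(\Pi_{R'}+\Delta,\tau')$ is admissible, and $\Pi_{R'}+\Delta\supset\Pi_{R+\rho/2}$.

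Repeat this along times $\tau_1>\tau_2>\dots>\tau_*$. The extensions are consistent because their domains are convex neighbourhoods of $0$. We obtain a nonnegative solution $F_0$ of (6.3) on $[0,\tau_*]\times\Pi$ with zero initial value.

Widder's theorem gives $F_0=0$. Since $\Pi\supset i\mathbb R^p$ and $Y$ is holomorphic, $Y=0$ on $[0,\tau_*]\times\Delta$. ∎

### 6.2 Proof of Theorem 2.4

**Part A (Null solutions).** Write $\sigma W=\sum_j\sigma_jW_j$. Here $X(t,\zeta)=\exp\big(\zeta\cdot\sigma W(t)+t\,\zeta\cdot(A-\Sigma/2)\zeta\big)$. For real $\alpha,\beta$, this gives
$$\|X(t,\alpha+i\beta)\|_q^2=\exp\big(t\,\alpha\cdot(2A+(q-1)\Sigma)\alpha+t\,\beta\cdot(\Sigma-2A)\beta\big).$$

Suppose that $\alpha\cdot(2A+(q-1)\Sigma)\alpha<0$. Take $\zeta_0=i\alpha$, so that $\mathcal L^0(\zeta_0)>0$, and take $\theta$ just below $\pi/2$. The exponent above is then negative at $s\zeta_0$ for all $s\in\mathcal C\setminus\{0\}$. So (5.1) converges in $L^q$ with all its derivatives, and Section 5 proves claim 2.

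Suppose instead that $\beta\ne0$ and $\beta\cdot(\Sigma-2A)\beta\le0$. Then $|X(t,is\beta)|\le1$ and $\beta\cdot A\beta>0$. So (6.1) proves claim 3.

**Part B (Uniqueness).** Let $U$ be a null $L^q$-solution, which we may take to be real. Fix a point of $D$, and rescale so that it is the centre of the unit ball $B$, with $\bar B\subset D$. Put $\Theta=\Sigma/2-A$. The hypothesis of claim 1 says that
$$\Theta>0,\qquad\Sigma/2-\Theta/q>0 .$$
Let $\varphi=e^{-\Phi}$ on $B$, extended by zero, and put $\mathcal N(V)=(E\int\varphi|V|^q\,dx)^{1/q}$. Below, $h>0$ is small.

*Step 1: moving weights.* Let $\phi(t,x)=\varphi(x-y(t))$, where $y$ is affine and stays near $0$. Write $\phi=e^{-\Psi}$ where $\phi>0$. Itô's formula gives
$$\frac d{dt}E\int\phi|U|^q=E\int(\phi_t+A:\nabla^2\phi)|U|^q+q(q-1)\,E\int\phi|U|^{q-2}\,\nabla U\cdot\Theta\nabla U .$$
Evaluating the positive form $\Theta$ at $q\nabla U-U\nabla\Psi$ shows that
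$$q^2|U|^{q-2}\,\nabla U\cdot\Theta\nabla U\ge2\nabla|U|^q\cdot\Theta\nabla\Psi-|U|^q\,\nabla\Psi\cdot\Theta\nabla\Psi .$$
After an integration by parts, the time derivative above is therefore at least
$$E\int\phi|U|^q\Big[-\Psi_t+\nabla\Psi\cdot\big(\tfrac12\Sigma-\tfrac1q\Theta\big)\nabla\Psi-\big(A+2(1-\tfrac1q)\Theta\big):\nabla^2\Psi\Big].$$

We have $|\Psi_t|\le|\dot y||\nabla\Psi|$ and $|\nabla^2\Psi|\le\varepsilon|\nabla\Psi|^2+C_\varepsilon$. So the bracket is at least $-C(1+|\dot y|^2)$. Move the centre from $y$ at time $t$ to $0$ at time $s+2h$. Gronwall's lemma gives
$$E\int\varphi(x)|U(t,x+y)|^q\,dx\le C\,\mathcal N(U(s+2h))^q\qquad(s\le t\le s+h,\ |y|\le2\sqrt h). \tag{6.4}$$

*Step 2: gain of one derivative.* Fix $s$ and $x\in B$. The event
$$\Omega_0=\Big\{\sup_{s\le t\le s+h}|\sigma W(t)-\sigma W(s)|<\sqrt h\Big\}$$
is independent of $\mathcal F_s$. Its probability is positive and does not depend on $h$.

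We make the standard random shift, as in [3]. By the Itô–Wentzell formula, on $\Omega_0$ the function
$$u(t,y)=U\big(t,\,x+y-\sigma W(t)+\sigma W(s)\big)$$
solves $u_t=-\Theta:\nabla^2u$ on $[s,s+h]\times B_{\sqrt h}$. Apply the interior gradient estimate with time reversed, and take expectations. Since $\nabla U(s,x)$ is independent of $\Omega_0$,
$$E|\nabla U(s,x)|^q\le Ch^{-q/2-1-p/2}\int_s^{s+h}\!\int_{|y|<2\sqrt h}E|U(t,x+y)|^q\,dy\,dt .$$
Multiply by $\varphi(x)$, integrate, and use (6.4). This yields
$$\mathcal N(\nabla U(s))\le Ch^{-1/2}\,\mathcal N(U(s+2h)).$$

*Step 3: conclusion.* The last inequality holds for every derivative of $U$ with the same constant. Fix $T'<T$. For large $k$, apply it $k$ times with $h=(T-T')/(2k)$. We obtain
$$\mathcal N(\partial^\gamma U(s))\le C^{k+1}k^{k/2}\qquad(|\gamma|=k,\ s\le T').$$
By Sobolev's inequality, (4.4) holds at the centre of $B$ with $m=1$. Lemma 4.3 shows that $U$ vanishes there for $t\le T'$. The centre and $T'$ were arbitrary, which proves claim 1.

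Finally, if $2A<\Sigma$, then claim 1 applies for all large $q$. Together with claim 3, this gives the last assertion of the theorem. ∎
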